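# One-Step Pareto Informative Planning on a Grid: Coverage Time, Sampling Density and Limit Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**—A monitoring robot can avoid weighting exploration against exploitation by choosing uniformly among its Pareto optimal moves. We determine where such a robot spends its time. We treat one-step lookahead on a periodic $d$-dimensional grid of side $L$. Every move has its own sampling point, the Gaussian process prior is not too degenerate, and the hotspot ranking is known or is learned soon enough with few revisions. The robot then covers the grid in $O(L^{d+2})$ steps for every hotspot field, and this order is attained. When the local rankings have a macroscopic limit, the sampling density approaches the solution set of a stationary porous medium equation. For long missions the solution is unique and nearly uniform. For a round hotspot and axis-parallel moves we obtain the density explicitly. If, in addition, the prior is i.i.d., the hotspot is known and the robot starts on it, the region explored in the plane after $t$ steps is asymptotically an octagon of radius of order $t^{1/4}$. Its sides are determined by the expected largest eigenvalues of Gaussian Hermitian matrices.

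## I. INTRODUCTION

A robot that monitors an environment should reduce its uncertainty everywhere and also sample the hotspots more often than the rest. A weighted sum of these two objectives needs tuning, and a poor weight can hold the robot at the first hotspot forever. Chen and Liu [1] proposed to keep the objectives separate and to choose at random from the Pareto optimal set.

Their analysis concerns node selection within a single search. The reason for using the method, however, is its behavior over a whole mission, in which each move changes the information value of later moves. Does the robot leave the first hotspot that it finds? How long does this take? What share of the samples do the hotspots receive? In [1] these questions are studied by simulation.

We answer them for the Pareto rule with an exact one-step search on a grid, where each move has its own sampling point. The starting observation is that Pareto selection between information and value makes the counts at a site behave like a system of queues in series. Our contributions are as follows.

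- Under Assumptions 1 and 2 on the prior and on the learning of the hotspots, we prove coverage in $O(L^{d+2})$ steps. The constant depends only on the set of moves, and not on the number of objectives or on the strength or roughness of the fields.
- Under the same assumptions, and when the rankings have a macroscopic limit, we derive the equation of the sampling density. It shows that the preference for hotspots fades as the mission grows, and it gives the rate.
- For a round hotspot and axis-parallel moves we identify the density for every mission length on this time scale.
- For a known round hotspot, an i.i.d. prior and a start at the center, we prove an almost sure shape theorem on $\mathbb Z^d$. The explored radius is of order $t^{1/(d+2)}$, so the robot spreads more slowly than a simple random walk.

## II. RELATED WORK

Uniform selection from an estimated Pareto set was used for bandits by Drugan and Nowé [2] and carried into tree search in [1]. Painter et al. [3] showed that a single average vector per node can mislead such a search. De Ath et al. [4] studied random selection from the mean–variance Pareto front in Bayesian optimization, mainly by experiment. We know of no earlier result on the coverage time or sampling density of a robot that moves by this rule.

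With two objectives, the process at one site is the corner growth model of Rost [5]. Its Brownian approximation is due to Glynn and Whitt [6]. The link with random matrices is due to Baryshnikov [7] and to Gravner, Tracy and Widom [8]. We use these ideas as local input. Smoothing the visit counts to obtain a differential equation follows the work of Levine and Peres on internal aggregation [9].

The closest mathematical results are shape theorems for self-interacting walks. Dembo et al. [10] treated continuum models. More recently, shape theorems were proved for Eulerian walkers [11] and for walks excited toward the origin [12]–[14]. In those lattice models the exit counts of a site differ by a bounded amount or receive a bias on the first visit only, and the radius is of order $t^{1/(d+1)}$. Here the bias is produced by the selection rule and grows as the square root of the number of visits. This changes the exponent and makes the limiting equation nonlinear in the bulk.

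## III. PRELIMINARIES

### A. Informative Planning on a Grid

The sites form the torus $\mathbb T_L=(\mathbb Z/L\mathbb Z)^d$. The *primitives* form a fixed finite set $E=-E\subset\mathbb Z^d\setminus\{0\}$ that generates $\mathbb Z^d$, and $K=|E|$. Taking $e$ at $x$ moves the robot to $x+e$ and samples the field at a point belonging to the pair $(x,e)$, for instance a point along the move. Different pairs have different points.

Let $X_t$ be the position after $t$ steps and $c_t(x,e)$ the number of times $e$ has been taken at $x$. Put
$$u_t(x)=\sum_e c_t(x,e),\qquad a_t(x)=u_t(x)/K .$$

The robot has a Gaussian prior with nonsingular covariance $\Sigma$ on the sampling points, and the noise variance is $\sigma^2$. The *information* of a pair $i=(x,e)$ is a fixed strictly increasing function of its posterior variance $v_t(i)$. Examples are the information gain and the variance reduction at the sampled point. Gaussian conditioning gives
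$$\frac{\sigma^2}{v_t(i)}=c_t(i)+\gamma_t(i),\qquad 0<\gamma_t(i)\le\sigma^2(\Sigma^{-1})_{ii}.\tag{1}$$
Here $\sigma^2/\gamma_t(i)$ is the variance at $i$ given the samples at all other points.

### B. Pareto Optimality

The other $D-1$ objectives measure exploitation, such as concentration or variability. Dominance among their current estimates defines a strict partial order $\succ_{x,t}$ on $E$, determined by the past. Identical vectors are ordered by a fixed tie-break. A primitive $e$ is *dominated* at $x$ if some $e'\succ_{x,t}e$ has $v_t(x,e')\ge v_t(x,e)$.

**Policy 1.** *At every step, take an undominated primitive chosen uniformly at random.*

We write $\tilde O(\cdot)$ for a bound up to a power of $\log L$. *With high probability* means that the failure probability is $O(L^{-p})$ for every $p$.

## IV. APPROACH

### A. Methodology Overview

We first describe the mechanism informally. With an i.i.d. prior, a primitive is available only when it has been used less than every better one. The counts at a site therefore advance together, and the better primitives lead by about $\sqrt{a_t(x)}$. These leads send an uphill flux of order $\sqrt a$, while unequal numbers of visits send a diffusive flux of order $\nabla a$. The two balance when $a$ is of order $L^2$, that is, at time $L^{d+2}$.

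The main difficulty is that the leads are as random as they are large, and they are read at visit counts that depend on the whole trajectory. We prove that the counts vary slowly in space, which lets us average the leads over many sites.

### B. The Drift of a Ranking

**Definition 1 (Drift).** *Let $\succ$ be a strict partial order on $E$, and let $B_e$ be independent standard Brownian motions. Set*
$$W_e(s)=\max\sum_{i=1}^k\big(B_{e_i}(s_i)-B_{e_i}(s_{i-1})\big),\tag{2}$$
*where the maximum is over chains $e_1\succ\dots\succ e_k=e$ with $k\ge1$ and times $0=s_0\le\dots\le s_k=s$. The drift of the order is*
$$b(\succ)=-\sum_e\mathbb E[W_e(1)]\,e .$$

Suppose that the order is total and $e$ has rank $k$. By [7], [8], $W_e(1)$ has the law of the largest of $k$ points with joint density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\exp(-\sum_i\lambda_i^2/2)$. These are the eigenvalues of the Gaussian unitary ensemble. We write $m_k$ for the mean of the largest one. The sequence $m_k$ is strictly increasing.

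### C. Algorithm Analysis

Fix $\alpha\in(0,1/2]$.

**Assumption 1 (Prior).** *For all $i$, $\sigma^2(\Sigma^{-1})_{ii}\le L^{1-\alpha}$.*

This holds for any kernel that includes an independent component of variance at least $\sigma^2L^{\alpha-1}$.

**Assumption 2 (Ranking).** *There are deterministic orders $\succ_x$ and a deterministic set $\mathcal S$ of at most $L^{d-\alpha}$ sites such that, with high probability, up to time $L^{d+3}$:*

1. *the order used at each site changes at most $(\log L)^{1/\alpha}$ times;*
2. *at each $x\notin\mathcal S$, the order used after the first $L^{2-\alpha}$ departures is $\succ_x$.*

This is automatic for known fields. Section V verifies it for fields learned from noisy samples. Our first lemma describes one site.

**Lemma 1 (Local Counts).** *Under Assumptions 1 and 2, the following hold with high probability for all $t\le L^{d+3}$ and all $x,e$, with $a=a_t(x)$. First, using only part 1 of Assumption 2,*
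$$c_t(x,e)=a+\tilde O(\sqrt a+L^{1-\alpha}).\tag{3}$$
*Second, for $x\notin\mathcal S$,*
$$c_t(x,e)=a+Y_{x,e}(a)+\tilde O(a^{1/4}+L^{1-\alpha/2}).\tag{4}$$
*Here $Y_{x,e}=K^{-1}\sum_{e'}W_{x,e'}-W_{x,e}$, and $W_{x,e}$ is (2) for $\succ_x$, with Brownian motions independent across sites. Third, for all $x$ and $s,s'\le L^{d+4}$,*
$$|Y_{x,e}(s)-Y_{x,e}(s')|=\tilde O\big(\sqrt{|s-s'|+1}\big).\tag{5}$$

*Proof.* See Appendix A. ∎

Let $Q=\frac12\sum_e ee^{\mathsf T}$. Let $b^L$ be the field $x\mapsto b(\succ_x)$, smoothed over distance $\sqrt L$ as in Appendix B and rescaled to the unit torus.

**Lemma 2 (Averaging).** *Suppose that Assumptions 1 and 2 hold and that $\tau_L=t/(KL^{d+2})$ stays in a compact subset of $(0,\infty)$. With high probability, $c_t(x,e)=a_t(x)+\tilde O(L)$, and there is a smooth $U\ge0$ on the unit torus such that*
$$\int U=\tau_L,\qquad U+|\nabla U|=\tilde O(1),\qquad a_t(x)=L^2U(x/L)+\tilde O(L^{3/2}),$$
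$$\operatorname{div}\big(Q\nabla U-\sqrt U\,b^L+\xi\big)=0,\qquad\|\xi\|_p=\tilde O(L^{-\alpha/p})\quad(2\le p<\infty).\tag{6}$$

*Proof.* See Appendix B. ∎

The main theorem applies to arbitrary fields and any number of objectives.

**Theorem 1 (Coverage and Sampling Density).** *There are constants $C_0,\tau_0$, depending only on $E$, with the following properties. Let Assumptions 1 and 2 hold, and let $L\to\infty$ with $t/(KL^{d+2})\to\tau\in(0,\infty)$.*

*(a) If $\tau\ge\tau_0$, then with high probability every primitive has been taken at every site, and $|a_t(x)/L^2-\tau|\le C_0\sqrt\tau$ for all $x$.*

*(b) Suppose that $y\mapsto b(\succ_{\lfloor Ly\rfloor})$ converges weak-∗ to a field $b$. Then the uniform distance from $y\mapsto a_t(\lfloor Ly\rfloor)/L^2$ to the set of continuous $H^1$ weak solutions of*
$$\operatorname{div}\big(Q\nabla U-\sqrt U\,b\big)=0,\qquad U\ge0,\qquad\int U=\tau\tag{7}$$
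*tends to zero in probability.*

*(c) In the setting of (b), if $\tau\ge\tau_0$, then (7) has exactly one solution, and*
$$\|U-\tau-\sqrt\tau\,h\|_\infty\le C_0 ,$$
*where $h$ is the mean-zero solution of $\operatorname{div}(Q\nabla h)=\operatorname{div}b$.*

*Proof.* See Appendix C. ∎

In the variable $\sqrt U$, (7) is the stationary porous medium equation with drift. By (c), the limiting share of the samples taken in a box $A$ is
$$|A|+\tau^{-1/2}\int_Ah+O(1/\tau).\tag{8}$$
The advantage over a uniform sweep thus vanishes for long missions, however valuable the hotspots are.

For short missions, solutions of (7) may vanish on open sets. We resolve this regime for one hotspot.

**Definition 2 (Round Hotspot).** *Let $E$ consist of the $2d$ signed unit vectors. The orders describe a round hotspot if each $\succ_x$ is total and $|x+e|<|x+e'|$ implies $e\succ_xe'$. On the torus, $x$ is represented in $(-L/2,L/2]^d$. Define the norm*
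$$N(x)=\sum_{i=1}^d w_i|x|_{(i)},\qquad w_i=m_{2d+1-i}-m_i,$$
*where $|x|_{(1)}\ge\dots\ge|x|_{(d)}$ are the sorted absolute coordinates.*

**Theorem 2 (Density Around a Hotspot).** *For a round hotspot, under the hypotheses of Lemma 2, there is $\delta=\delta(d,\alpha)>0$ such that with high probability*
$$u_t(x)=\frac d2\big(R-N(x)\big)_+^2+O(L^{2-2\delta})\quad\text{for all }x.$$
*Here $R$ is defined by $\frac d2\int_{[-L/2,L/2]^d}(R-N)_+^2=t$.*

*Proof.* See Appendix D. ∎

Theorem 2 allows thin excursions beyond $\{N\le R\}$. The last theorem excludes them when the prior is i.i.d. and the hotspot is known.

**Theorem 3 (Limit Shape).** *Run Policy 1 on $\mathbb Z^d$ from the origin, with an i.i.d. prior and the fixed orders of a round hotspot. Define $R=R_t$ by*
$$t=\frac{d\,\operatorname{vol}\{N\le1\}}{(d+1)(d+2)}\,R^{d+2}.$$
*There is $\delta'>0$ such that almost surely, for all large $t$,*
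$$\{x\in\mathbb Z^d:N(x)\le R-R^{1-\delta'}\}\subset\{X_0,\dots,X_t\}\subset\{N\le R+R^{1-\delta'}\},$$
*and $u_t(x)=\frac d2(R-N(x))_+^2+O(R^{2-\delta'})$ uniformly in $x$.*

*Proof.* See Appendix E. ∎

In particular, the order $L^{d+2}$ in Theorem 1(a) cannot be improved.

## V. EXAMPLES

The following examples are consequences of the theorems. No simulations are reported.

### A. Known Fields

Let the exploitation values of $(x,e)$ be $F_j((x+\kappa e)/L)$, where the $F_j$ are periodic and $C^1$ and $\kappa>0$ is small. Suppose that $(e-e')\cdot\nabla F_j\ne0$ almost everywhere for all $j$ and $e\ne e'$. The drifts then converge almost everywhere, so Theorem 1(b) applies under Assumption 1. The limit $b(y)$ is the drift of the order in which $e\succ e'$ means $(e-e')\cdot\nabla F_j(y)>0$ for all $j$. Only the directions of the gradients enter.

For a round hotspot in the plane, $m_1=0$, $m_2=2/\sqrt\pi$, $m_3=27/(8\sqrt\pi)$ and $m_4\approx2.528$ [8]. Hence
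$$N(x)\approx2.528\max(|x_1|,|x_2|)+0.776\min(|x_1|,|x_2|).$$
The region in Theorem 3 is an octagon. It extends about $0.744\,t^{1/4}$ along the axes and $0.805\,t^{1/4}$ along the diagonals. Reaching a point $r$ cells away along an axis takes about $3.26\,r^4$ steps for large $r$, however weak or strong the hotspot is.

### B. Learned Fields

Let $D=2$ and let Assumption 1 hold. Suppose that the robot ranks the primitives at $x$ by their sample means, and recomputes the ranking whenever $u_t(x)$ reaches a power of two. Part 1 of Assumption 2 is then immediate.

Suppose also that, outside $\mathcal S$, the true values at a site differ by at least $\sigma L^{\alpha-1}$. By (3), after $L^{2-\alpha}/2$ departures each primitive has at least $L^{2-\alpha}/(4K)$ samples. With high probability all these sample means have error $\tilde O(\sigma L^{\alpha/2-1})$, which proves part 2.

For instance, take axis-parallel moves, the field $-|y|$ sampled at $y=x+e/3$, constant $\sigma$, and $\alpha=1/3$. The gap condition fails only within distance $O(L^{1/3})$ of finitely many hyperplanes. Thus Theorem 2 also describes a robot that learns this hotspot from noisy data with a correlated prior.

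## VI. CONCLUSION

In the one-step grid model, Pareto selection guarantees coverage without any weight to tune. The cost is a worst-case coverage time of order $L^{d+2}$, and the preference for hotspots decays as in (8). Three questions remain open: lookahead beyond one step, sampling points shared between moves, and the solution of (7) that is selected in short missions on general fields.

## APPENDIX

Below, $C$ and $c$ denote positive constants, and $L$ is large.

### A. Proof to Lemma 1

*Clocks.* Give each pair $(x,e)$ an independent rate-one Poisson process $\Pi_{x,e}$. The clocks of a site advance only while the robot is there. The robot waits until an undominated primitive rings and takes it. The other rings are *refused*. By memorylessness, this realizes Policy 1.

The Komlós–Major–Tusnády approximation [15, Ch. 7] couples a Poisson process with a standard Brownian motion so that, for $S\ge2$,
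$$\mathbb P\Big(\sup_{s\le S}|\Pi(s)-s+B(s)|>C\log S+z\Big)\le C\exp(-cz).$$
We apply it independently to each pair. With high probability, for all pairs and all $s,s'\le L^{d+4}$,
$$\Pi(s)=s-B(s)+\tilde O(1),\qquad|B(s)-B(s')|=\tilde O\big(\sqrt{|s-s'|+1}\big).\tag{9}$$
We work on this event and drop the index $x$.

For $s<s'$, a path in (2) for time $s$ can be extended to $s'$. A path for $s'$ can be truncated by replacing each $s_i$ with $\min(s_i,s)$. Either operation changes its value by at most $K$ Brownian increments inside $[s,s']$. This proves (5).

Let $Z_e(s)$ count the accepted rings of $e$ up to clock time $s$, for $s$ up to the clock time consumed by step $t$. Put $\Theta=L^{1-\alpha}$. By (1) and Assumption 1:

- when a ring of $e$ is refused, $Z_e\ge Z_{e'}-\Theta$ for some $e'\succ e$;
- just after a ring of $e$ is accepted, $Z_e\le Z_{e'}+\Theta+1$ for all $e'\succ e$.

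*An interval with one order.* Suppose that the order is constant on $(s_0,s]$. Let $F_e(s_0,s)$ be the minimum of $\sum_i\Pi_{e_i}(s_{i-1},s_i]$ over chains $e_1\succ\dots\succ e_k=e$ and times $s_0\le\dots\le s_k=s$. We claim that
$$\min_{e'}Z_{e'}(s_0)-K\Theta\le Z_e(s)-F_e(s_0,s)\le\max_{e'}Z_{e'}(s_0)+K(\Theta+1).\tag{10}$$

If no ring of $e$ is refused in the interval, then $Z_e(s)=Z_e(s_0)+\Pi_e(s_0,s]$. Otherwise let $r$ be the time of the last refusal. Then $Z_e(s)\ge Z_{e'}(r)-\Theta+\Pi_e(r,s]$ for some $e'\succ e$. Repeating this with $e'$ and $r$, at most $K$ times, gives the lower bound.

For the upper bound, let $e'\succ e$ and $r\in[s_0,s]$. Considering the last accepted ring of $e$ in $(s_0,r]$, if any, gives
$$Z_e(s)\le\max\{Z_e(s_0),\,Z_{e'}(r)+\Theta+1\}+\Pi_e(r,s].$$
Induction along a minimizing chain completes the proof of (10).

By (9),
$$F_e(s_0,s)=s-s_0-W_e(s_0,s)+\tilde O(1),\tag{11}$$
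where $W_e(s_0,s)$ is (2) started at $s_0$. Its size is $\tilde O(\sqrt{s+1})$.

*Proof of (3).* By (10) and (11), each interval with a constant order increases $\max_e|Z_e(s)-s|$ by at most $\tilde O(\sqrt s+\Theta)$. There are $\tilde O(1)$ such intervals, so
$$Z_e(s)=s+\tilde O(\sqrt s+\Theta).\tag{12}$$
In particular, fewer than $L^{d+4}$ units of clock time are consumed by step $t$. Let $s$ now be the time consumed. Averaging (12) over $e$ gives $s=a+\tilde O(\sqrt a+\Theta)$, and (3) follows.

*Proof of (4).* Let $x\notin\mathcal S$, and let $s_0=\tilde O(L^{2-\alpha})$ be the clock time of departure number $\lfloor L^{2-\alpha}\rfloor$. For $s\ge s_0$, the maxima $W_e(s_0,s)$ and $W_e(s)$ differ by $\tilde O(\sqrt{s_0+1})$, by the same extension and truncation as before. Hence (10)–(12) give
$$Z_e(s)=s-W_e(s)+\tilde O(L^{1-\alpha/2}).$$
Before that departure, the same formula follows directly from (9) and (12). Subtracting the average over $e$ gives $c_t(x,e)=a+Y_e(s)+\tilde O(L^{1-\alpha/2})$. Finally, (5) replaces $Y_e(s)$ by $Y_e(a)$ at a cost of $\tilde O(a^{1/4}+L^{1/2})$. ∎

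### B. Proof to Lemma 2

*Regularity.* Write $a=a_t$. Close the trajectory with a self-avoiding path of primitives from $X_t$ to $X_0$, and let $\iota_e(x)\in\{0,1\}$ indicate its steps. Put
$$g_e(x)=c_t(x,e)+\iota_e(x)-a(x),\qquad\nabla_ef(x)=f(x)-f(x-e),\qquad\mathcal L=-\sum_e\nabla_e .$$
A closed path enters and leaves each site equally often. Thus
$$\sum_e\nabla_e(a+g_e)=0,\qquad\text{that is,}\qquad\mathcal La=\sum_e\nabla_eg_e.\tag{13}$$

Let $p_n$ be the $n$-step kernel of the lazy walk $I+\mathcal L/(2K)$. The mean of $a$ is $\tau_LL^2$, so telescoping gives
$$\tau_LL^2-a=\frac1{2K}\sum_{n\ge0}\sum_e(\nabla_ep_n)*g_e.\tag{14}$$

With probability $1/K$, a lazy step is a fair choice between $0$ and $e$. Shifting a $\mathrm{Binomial}(k,1/2)$ law by one changes it by $O((k+1)^{-1/2})$ in $\ell^1$. Hence $\|\nabla_ep_n\|_1\le C(n+1)^{-1/2}$.

The eigenvalue of the walk at frequency $k\in(-L/2,L/2]^d$ lies in $[0,1-c|k|^2/L^2]$. By Parseval's identity, $p_n$ is therefore within $C\exp(-cn/L^2)$ of the uniform law in $\ell^1$. Writing $p_n=p_{\lfloor n/2\rfloor}*p_{\lceil n/2\rceil}$, we obtain in turn
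$$\|\nabla_ep_n\|_1\le\frac{C\exp(-cn/L^2)}{\sqrt{n+1}},\qquad\|\nabla_e\nabla_{e'}p_n\|_1\le\frac{C\exp(-cn/L^2)}{n+1}.$$
Then (14) gives
$$\|a-\tau_LL^2\|_\infty\le CL\|g\|_\infty,\qquad\|\nabla_ea\|_\infty\le C\|g\|_\infty\log L .$$
By (3), $\|g\|_\infty=\tilde O(\|a\|_\infty^{1/2}+L^{1-\alpha})$. Combining these bounds yields
$$a=\tilde O(L^2),\qquad g=\tilde O(L),\qquad|a(x)-a(x')|=\tilde O(L|x-x'|).\tag{15}$$

*Smoothing.* Let $\chi$ be a smooth radial probability density supported in the unit ball, and let $\rho=\sqrt L$. For periodic $f$ and $z\in\mathbb R^d$, set
$$f^\sharp(z)=\sum_{x\in\mathbb Z^d}\rho^{-d}\chi\big((z-x)/\rho\big)f(x).$$
By Poisson summation, $1^\sharp=1+O(L^{-p})$ in $C^2$ for every $p$. Hence (15) implies
$$\nabla a^\sharp=\tilde O(L),\qquad\nabla^2a^\sharp=\tilde O(L^{1/2}),\qquad\nabla g_e^\sharp=\tilde O(L^{1/2}),$$
and $a^\sharp(z)=a(x)+\tilde O(L^{3/2})$ when $|z-x|\le\rho$.

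By (13), the vector field
$$J(z)=\sum_ee\int_0^1(a+g_e)^\sharp(z-\theta e)\,d\theta$$
has divergence zero. Taylor expansion and $\sum_ee=0$ give
$$J=-Q\nabla a^\sharp+\sum_ee\,g_e^\sharp+\tilde O(L^{1/2}).\tag{16}$$

*Averaging the leads.* Put $\beta_e(x)=\mathbb E\,Y_{x,e}(1)$, so that $\sum_e\beta_e(x)e=b(\succ_x)$. For fixed $s$, the variables $Y_{x,e}(s)/\sqrt s$ are independent over $x$ and have means $\beta_e(x)$. They are uniformly sub-Gaussian, since $|Y_{x,e}(1)|\le4\sum_{e'}\sup_{[0,1]}|B_{x,e'}|$. The squared smoothing weights sum to $O(\rho^{-d})$. By a union bound, with high probability
$$\big(Y_{\cdot,e}(s)\big)^\sharp(z)=\sqrt s\,\beta_e^\sharp(z)+\tilde O(\sqrt s\,L^{-1/4})\tag{17}$$
for all lattice points $z$ and all integers $0\le s\le L^3$. Moving $z$ by $O(1)$ changes both sides by $\tilde O(\sqrt s/\rho)$, so (17) holds for all real $z$.

Since (17) holds for all these $s$ at once, we may take the random value $s=\lfloor a^\sharp(z)\rfloor$. For $|x-z|\le\rho$ we have $|a(x)-s|=\tilde O(L^{3/2})$. Using (4), (5), (15) and $L^{3/4}\le L^{1-\alpha/2}$,
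$$g_e(x)=Y_{x,e}(s)+\tilde O\big(L^{1-\alpha/2}+L\,\mathbf 1_{\mathcal S}(x)\big).$$
Therefore
$$g_e^\sharp=\sqrt{a^\sharp}\,\beta_e^\sharp+\tilde O\big(L^{1-\alpha/2}+L\,\mathbf 1_{\mathcal S}^\sharp\big).$$
Insert this in (16), divide by $L$, and put
$$U(y)=a^\sharp(Ly)/L^2,\qquad b^L(y)=\sum_e\beta_e^\sharp(Ly)\,e .$$
This gives (6), because $\mathbf 1_{\mathcal S}^\sharp(Ly)$ is bounded and has integral at most $L^{-\alpha}$. The other claims follow from (15) and the bounds on $a^\sharp$. ∎

### C. Proof to Theorem 1

If $\operatorname{div}(Q\nabla\phi)=\operatorname{div}F$ on the unit torus and $\int\phi=0$, the Calderón–Zygmund and Morrey inequalities [16] give
$$\|\phi\|_{C^{1/2}}+\|\nabla\phi\|_{2d}\le C\|F\|_{2d}.\tag{18}$$
This constant, and the bound on all drifts $b(\succ)$, depend only on $E$.

(a) Apply (18) to (6). We obtain $\|U-\tau\|_\infty\le C\|U\|_\infty^{1/2}+o(1)$. Hence $U$ is bounded uniformly in $L$, and $\|U-\tau\|_\infty\le C\sqrt\tau$ when $\tau\ge1$. For large $\tau_0$ this gives $a_t\ge\tau L^2/2$. Then $c_t(x,e)=a_t(x)+\tilde O(L)>0$.

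(b) Take any sequence of outcomes, with $L\to\infty$, on which Lemma 2 holds. By (18), the functions $U$ are bounded in $C^{1/2}$ and in $H^1$. A subsequence converges uniformly and weakly in $H^1$. The smoothing radius tends to zero on the unit torus, so $b^L\to b$ weak-∗. Also $\xi\to0$. The limit therefore solves (7). As the sequence was arbitrary, (b) follows.

(c) A solution exists by (b). As in (a), every solution satisfies $|U-\tau|\le C\sqrt\tau$, and hence $U\ge\tau/2$. Let $\phi=U_1-U_2$ be the difference of two solutions. Testing with $\phi$ and using Poincaré's inequality gives
$$c\|\nabla\phi\|_2^2\le\int\big(\sqrt{U_1}-\sqrt{U_2}\big)\,b\cdot\nabla\phi\le C\tau^{-1/2}\|\nabla\phi\|_2^2 .$$
Thus $\phi=0$ if $\tau_0$ is large. Finally, apply (18) to $U-\tau-\sqrt\tau h$ with $F=(\sqrt U-\sqrt\tau)\,b$, which is bounded by a constant. ∎

### D. Proof to Theorem 2

*The drift is a gradient.* Here $Q=I$. If $x_1>\dots>x_d>0$, the step that decreases coordinate $i$ has rank $i$, and the opposite step has rank $2d+1-i$. Hence $b(\succ_x)=-(w_1,\dots,w_d)=-\nabla N(x)$. By symmetry, $b(\succ_x)=-\nabla N(x)$ whenever the $|x_i|$ are distinct and nonzero.

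Extend $N$ periodically from $[-\frac12,\frac12]^d$. The extension is Lipschitz, because $N$ is even in each coordinate. Outside a set of measure $O(L^{-1/2})$, we have $b^L=-\nabla N+O(L^{-1})$.

*An energy estimate.* Let $\eta=L^{-\alpha/3}$ and $V=2\sqrt{U+\eta^2}$. Then $\nabla U=\frac12V\nabla V$ and $\sqrt U=\frac12V+O(\eta)$. So (6) becomes
$$\operatorname{div}\big(\tfrac12V\nabla(V+N)+\xi'\big)=0,\qquad\|\xi'\|_2\le C\eta .$$
Test with $V+N$, apply the Cauchy–Schwarz inequality, and use $V\ge2\eta$:
$$\int V|\nabla(V+N)|^2\le4\int\frac{|\xi'|^2}V\le C\eta.\tag{19}$$

*A pointwise estimate.* Put $\kappa=\eta^{1/(d+2)}$ and $\omega=\sqrt\kappa$. Fix $y\in[-\frac12,\frac12]^d$, and consider the segments $z+\theta y$, $0\le\theta\le1$, with $|z|\le\kappa$. By (19) and Fubini's theorem, there is one along which the chain rule holds almost everywhere and
$$\int_0^1\big(V|\nabla(V+N)|^2\big)(z+\theta y)\,d\theta\le C\eta\kappa^{-d}=C\omega^4 .$$
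On the part of this segment where $V>\omega$, the total variation of $V+N$ is thus at most $C\omega$.

We have $N(z+\theta y)=\theta N(y)+O(\kappa)$. Since $\nabla U=\tilde O(1)$, we also have $V(z)=V(0)+\tilde O(\omega)$ and $V(z+y)=V(y)+\tilde O(\omega)$. There are two cases.

- If $V>\omega$ on the whole segment, then $0\le V(y)=V(0)-N(y)+\tilde O(\omega)$.
- Otherwise, follow the segment to the first point where $V\le\omega$. This gives $V(0)\le N(y)+\tilde O(\omega)$. Following it onward from the last such point gives $V(y)=\tilde O(\omega)$.

In both cases $V(y)=(V(0)-N(y))_++\tilde O(\omega)$. Therefore
$$U=\tfrac14\big(V(0)-N\big)_+^2+\tilde O(\omega)$$
uniformly.

The function $r\mapsto\frac14\int(r-N)_+^2$ equals $\tau_L$ at $r=R/L$. It is increasing, and its derivative is bounded below near that point. Since $\int U=\tau_L$, we get $V(0)=R/L+\tilde O(\omega)$. As $u_t=2d\,a_t$, the theorem follows with $2\delta=\alpha/(7(d+2))$. ∎

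### E. Proof to Theorem 3

With an i.i.d. prior, $\gamma_t$ in (1) is constant. So $e$ is undominated exactly when its count is below that of every better primitive. In particular,
$$e\succ_xe'\ \Longrightarrow\ c_t(x,e)\ge c_t(x,e')\quad\text{at all times}.\tag{20}$$
Write $e^+=e^+(x)$ and $e^-=e^-(x)$ for the best and the worst primitive. We prove the claims at a given $t$ with failure probability $O(t^{-2})$. The Borel–Cantelli lemma then finishes the proof.

*Step 1: reduction to the torus.* Take $L=\lceil C_1R\rceil$, with $C_1$ so large that $\{N\le3R\}$ lies inside $(-L/2,L/2)^d$. Let $T$ be the minimum of $t$ and the first time at which $N(X)\ge2R$. Up to time $T$ the robot can be coupled to agree with the robot on $\mathbb T_L$. The latter satisfies Theorem 2 with $\alpha=1/2$ and the same $R$. Writing $u=u_T$, we have with high probability
$$u(x)\le CL^{2-2\delta}\quad\text{whenever }N(x)\ge R.\tag{21}$$
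Put $\lambda=L^{1-\delta/2}$. It suffices to show that $N(X_s)\le R+C\lambda\log L$ for all $s\le T$. Then $T=t$, and Theorem 2 gives the remaining claims with $\delta'=\delta/3$.

*Step 2: an upper bound on blocked departures.* Let $N_\lambda$ be the convolution of $N$ on $\mathbb R^d$ with $\lambda^{-d}\chi(\cdot/\lambda)$. It is convex and invariant under signed permutations of the coordinates. Moreover,
$$|N_\lambda-N|\le C_2\lambda,\qquad|\nabla N_\lambda|\le C,\qquad|\nabla^2N_\lambda|\le C/\lambda .$$
On $\{N\ge R\}$, convexity gives $x\cdot\nabla N_\lambda(x)\ge N_\lambda(x)-N_\lambda(0)\ge c|x|$. Hence $|\nabla N_\lambda|\ge c$ there. Define
$$R_j=R+(C_2+3j)\lambda,\qquad\Omega_j=\{N_\lambda\ge R_j\},\qquad I_j=\sum_{x\in\Omega_j}u(x).$$
Only boundedly many $j$ will be used, and every $\Omega_j$ lies in $\{N\ge R\}$.

Choose a smooth convex $\varphi$ with $\varphi=0$ on $(-\infty,\lambda]$, $\varphi'=1$ on $[2\lambda,\infty)$, and $\varphi''\le C/\lambda$. Let $\Phi=\varphi(N_\lambda-R_j)$. Then $\mathcal L\Phi\le(C/\lambda)\mathbf 1_{\Omega_j}$.

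The reflection that exchanges two primitives $e,e'$ is a signed permutation. On the line through $x+e$ and $x+e'$, both $\Phi$ and the Euclidean norm are thus convex and even about the same point. Consequently,
$$e\succ_xe'\ \Longrightarrow\ \Phi(x+e)\le\Phi(x+e').\tag{22}$$
For $x\in\Omega_{j+1}$, the gradient bound also gives $\Phi(x+e^-)-\Phi(x+e^+)\ge c$.

Summing the increments of $\Phi$ along the trajectory, we obtain
$$0\le\Phi(X_T)=\sum_xa_T(x)\,\mathcal L\Phi(x)+\frac1K\sum_x\sum_{\{e,e'\}}\big(c_T(x,e)-c_T(x,e')\big)\big(\Phi(x+e)-\Phi(x+e')\big).$$
By (20) and (22), every term of the last sum is nonpositive. Keeping only the pairs $\{e^+,e^-\}$ at sites of $\Omega_{j+1}$ gives
$$\sum_{x\in\Omega_{j+1}}\big(c_T(x,e^+)-c_T(x,e^-)\big)\le CI_j/\lambda.\tag{23}$$

Call a departure *blocked* if $e^-$ is dominated when it is made. Let $\ell(x)$ count the blocked departures from $x$ before time $T$. The first departure from a site is always blocked.

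Each departure from $\Omega_{j+1}$ changes the left side of (23) by at most one. The conditional mean of this change is zero if the departure is not blocked, and at least $1/K$ if it is. Apply Azuma's inequality to the successive departures from $\Omega_{j+1}$, with a union bound over their number. With high probability,
$$\sum_{x\in\Omega_{j+1}}\ell(x)\le C\Big(\frac{I_j}\lambda+\sqrt{I_j}\,\log L\Big).\tag{24}$$

*Step 3: a lower bound on blocked departures.* Use the clocks of Appendix A. Among the first $k$ rings at $x$, let $G^x_k$ be the number of rings of $e^-$ minus the number of rings of $e^+$. These are independent lazy symmetric walks. By the reflection principle,
$$\mathbb P\Big(\max_{k\le n}G^x_k<z\Big)\le Cz/\sqrt n\qquad(z\ge1).\tag{25}$$

Every ring of $e^+$ is accepted. By (20), at least $G_k^x$ of the first $k$ rings are therefore refused rings of $e^-$. With high probability, no departure before time $t$ consumes more than $(\log L)^2$ rings. Since $n$ departures consume at least $n$ rings,
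$$u(x)\ge n\ \Longrightarrow\ \ell(x)\ge(\log L)^{-2}\max_{k\le n}G^x_k.\tag{26}$$

Let $\zeta=\delta/8$ and $q=\lceil(5d+10)/\zeta\rceil$. For $x\in\Omega_{j+2}$, define $x_0=x$ and $x_{i+1}=x_i+e^+(x_i)$. The sites $x_0,\dots,x_{q-1}$ are distinct, because their Euclidean norms decrease, and they lie in $\Omega_{j+1}$. By (20), $u(x_{i+1})\ge u(x_i)/K-1$. Hence $u(x_i)\ge K^{-i}u(x)-2$.

Take a union bound in (25) over all such $x$ in $[-L/2,L/2]^d$ and all integers $n\in[L^{2\zeta},t]$. Except with probability $O(L^{2d+3-\zeta q})=O(t^{-2})$, each such pair $(x,n)$ has an $i<q$ with
$$\max_{k\le n}G_k^{x_i}\ge L^{-\zeta}\sqrt n .$$
If $u(x)>L^{4\zeta}$, apply this and (26) with $n=\lfloor u(x)/(2K^q)\rfloor$. If $1\le u(x)\le L^{4\zeta}$, use $\ell(x)\ge1$. In either case,
$$\max_{i<q}\ell(x_i)\ge L^{-2\zeta}\sqrt{u(x)} .$$
Each site lies on a bounded number of these paths. Together with (21), this gives
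$$I_{j+2}\le CL^{1-\delta}\sum_{x\in\Omega_{j+2}}\sqrt{u(x)}\le CL^{1-3\delta/4}\sum_{x\in\Omega_{j+1}}\ell(x).\tag{27}$$

*Step 4: iteration.* By (24) and (27),
$$I_{j+2}\le CL^{-\delta/4}\big(I_j+\lambda\sqrt{I_j}\,\log L\big).$$
Thus $I_{j+2}\le L^{-\delta/5}I_j$ whenever $I_j\ge\lambda^2$. Since $I_0\le t\le L^{d+3}$ and $I_j$ is nonincreasing, we have $I_{j_*}\le\lambda^2$ for $j_*=2\lceil5(d+3)/\delta\rceil$.

Now (24) shows that the robot has departed from at most $C\lambda\log L$ distinct sites of $\Omega_{j_*+1}$, because each such site has $\ell\ge1$. One step changes $N_\lambda$ by at most $C$. Hence $N(X_s)\le R+C\lambda\log L$ for all $s\le T$, as required. ∎

## REFERENCES

[1] W. Chen and L. Liu. Pareto Monte Carlo tree search for multi-objective informative planning. *Robotics: Science and Systems*, 2019. arXiv:2111.01825.

[2] M. Drugan and A. Nowé. Designing multi-objective multi-armed bandits algorithms: A study. *IJCNN*, 2013.

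[3] M. Painter, B. Lacerda, and N. Hawes. Convex hull Monte-Carlo tree-search. *ICAPS*, 2020.

[4] G. De Ath, R. Everson, A. Rahat, and J. Fieldsend. Greed is good: Exploration and exploitation trade-offs in Bayesian optimisation. *ACM Trans. Evol. Learn. Optim.*, 1, 2021.

[5] H. Rost. Non-equilibrium behaviour of a many particle process: Density profile and local equilibria. *Z. Wahrsch. Verw. Gebiete*, 58, 1981.

[6] P. Glynn and W. Whitt. Departures from many queues in series. *Ann. Appl. Probab.*, 1, 1991.

[7] Yu. Baryshnikov. GUEs and queues. *Probab. Theory Related Fields*, 119, 2001.

[8] J. Gravner, C. Tracy, and H. Widom. Limit theorems for height fluctuations in a class of discrete space and time growth models. *J. Stat. Phys.*, 102, 2001.

[9] L. Levine and Y. Peres. Scaling limits for internal aggregation models with multiple sources. *J. Anal. Math.*, 111, 2010.

[10] A. Dembo, P. Groisman, R. Huang, and V. Sidoravicius. Averaging principle and shape theorem for a growth model with memory. *Comm. Pure Appl. Math.*, 74, 2021.

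[11] A. Bou-Rabee and Y. Peres. Eulerian walkers on $\mathbb Z^2$ have range exponent $2/3$. arXiv:2608.23545, 2026.

[12] T.-M. Nguyen. Shape theorem for excited random walks on the integer lattice. arXiv:2610.07724, 2026.

[13] A. Singh. A shape theorem for a radially excited random walk in dimensions $d\ge2$. arXiv:2610.12138, 2026.

[14] A. Bou-Rabee, T.-M. Nguyen, Y. Peres, and A. Singh. Limit shapes for centrally excited walks. arXiv:2610.10162, 2026.

[15] S. Ethier and T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[16] D. Gilbarg and N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
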